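# MARGINAL SCORES UNDER A FIXED BUDGET: THE ASYMPTOTICALLY EXACT RECOVERY CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each record shows $k$ of $d$ coordinates, the joint-score error of a Gaussian model can greatly exceed its marginal-score error. The worst ratio over condition numbers at most $\kappa$ was known to within a factor of 11664. We prove that it lies between $\Lambda$ and $\{1+10/(d-k)\}\Lambda$, where
$$\Lambda=\frac{d(d-1)}{k(k-1)}\Big\{\frac kd+\Big(1-\frac kd\Big)\kappa\Big\}^3 .$$
The constant is therefore asymptotically exact as the number of missing coordinates grows, uniformly in $k$ and $\kappa$. The order $1/(d-k)$ of the remainder cannot be improved. For independent masks we find the exact dimension-free constant, and show that it is valid for all positively associated masks. The argument also gives the sharp local cost of non-Gaussian perturbations of each degree at a correlated Gaussian reference.

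## 1 INTRODUCTION

Score matching (Hyvärinen, 2005) can be run on incomplete data by scoring only the coordinates that each record contains (Givens et al., 2025). A guarantee for the fitted joint score then needs a reverse inequality, from marginal to joint Fisher divergence. The constant in that inequality multiplies every error bound derived from it.

Anonymous (2027, Theorem 2) found the order of the best constant $C^*$ for Gaussians under uniform masks of size $k$. With $r=k/d$ and $p_2=k(k-1)/\{d(d-1)\}$, that theorem and its proof give
$$\Psi\le C^*\le 11664\,\Psi,\qquad \Psi=\max\Big\{\frac1{p_2},\frac{[r+(1-r)\kappa]^3}{r^2}\Big\}.\tag{1}$$
The two sides differ by four orders of magnitude, and the gap does not shrink with dimension.

Our main result, Theorem 1, reduces the gap to a factor $1+10/(d-k)$. For $d=1000$ and $k=500$, it determines $C^*$ within 2% for every $\kappa$. It also separates the conditioning of the true law from that of the candidate. Theorem 2 gives an exact constant for *independent masks*. Theorem 3 extends both results to *perturbations of any degree*, with means and covariances as degrees one and two.

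The main obstacle is that Fisher divergence involves the square of a marginal precision matrix. This square is not monotone in the observed set. We bound it below by a monotone affine function of the mask that loses nothing on the extremal covariances. The analysis then needs only correlations with one coordinate indicator at a time.

## 2 RELATED WORK

**Joint recovery from marginal scores.** Givens et al. (2025) raised the reverse comparison, and (1) is the best previous answer that we know of. Anonymous (2027) proves it by a small-missingness estimate followed by a ridge shift. We borrow that paper's Gaussian score formula, its exchangeable covariances, and the use of a ridge. Its Appendix A.3 evaluates a zero-diagonal perturbation at $(d,k,\kappa)=(3,2,2)$, which our lower bound extends to all parameters.

**Random principal submatrices.** The expected inverse of a random principal submatrix governs randomized block Gauss–Seidel (Qu et al., 2016; Tu et al., 2017). Tu et al. also use exchangeable matrices as test cases. The expectation bound in Lemma 1 is of this type, and its proof uses the weights of Horvitz & Thompson (1952). Our problem couples an inverse and a squared inverse through the same random subset.

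**Erasures and noise.** Samorodnitsky (2016) and Polyanskiy & Wu (2017) compare random erasures with noise for entropy and mutual information. That viewpoint motivated our treatment of masking as added variance. The dependence condition in Theorem 2 follows from the classical notion of association (Harris, 1960; Esary et al., 1967).

## 3 SETUP

A random mask $A\subseteq[d]$ is independent of the data, and $P_A$ is the marginal of $P$ on $A$. For laws $P,Q$ with densities $p,q$, set
$$D_{\mathrm F}(P,Q)=\mathbb E_P\|\nabla\log p-\nabla\log q\|^2,\qquad D_{\mathrm M}(P,Q)=\mathbb E_A D_{\mathrm F}(P_A,Q_A).$$
An empty mask contributes zero.

Let $\Pi_A$ be the coordinate projection. For $C\succ0$, let $C^{[A]}$ be the inverse of the principal submatrix $C_A$, padded with zeros. Then
$$v^\top C^{[A]}v=\max_{z=\Pi_Az}\{2\langle z,v\rangle-z^\top Cz\},\tag{2}$$
so $C^{[A]}$ increases with $A$ and decreases with $C$ in the semidefinite order.

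For $P=N(\mu,S)$ and $Q=N(\nu,T)$, put $H=S-T$. The score difference is $T^{-1}HS^{-1}(x-\mu)+T^{-1}(\mu-\nu)$. Applying this to each marginal, with $H$ viewed as a two-tensor, gives
$$D_{\mathrm F}(P_A,Q_A)=\big\langle H,\{S^{[A]}\otimes (T^{[A]})^2\}H\big\rangle+\|T^{[A]}(\mu-\nu)\|^2.\tag{3}$$

Fix $\kappa_1,\kappa_2>1$. A pair of distinct Gaussians is *admissible* if $\operatorname{cond}(S)\le\kappa_1$ and $\operatorname{cond}(T)\le\kappa_2$. Means and overall scales are unrestricted. For an observation rate $r\in(0,1)$, write
$$\delta=1-r,\qquad s_\kappa(t)=t+(1-t)\kappa,\qquad s_i=s_{\kappa_i}(r).$$

## 4 GAUSSIAN RECOVERY: SHARP CONSTANTS

**Theorem 1** (Fixed-budget recovery)**.** *Let $2\le k<d$, $m=d-k$ and $r=k/d$, and let $A$ be a uniform $k$-subset. Let $C^*$ be the supremum of $D_{\mathrm F}/D_{\mathrm M}$ over admissible pairs, and put $\Lambda=s_1s_2^2/p_2$. Then*
$$\Lambda\le C^*\le\Big(1+\frac{10}m\Big)\Lambda.\tag{4}$$
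*The order of the remainder is optimal for every $d$ and $k$:*
$$\liminf_{\kappa_1,\kappa_2\to\infty}\frac{C^*}{\Lambda}\ge\frac d{d-1}\Big(1+\frac1m\Big).\tag{5}$$
*If $2\delta^2\kappa_1\kappa_2<r^2$, then also*
$$C^*\le\frac{s_1s_2^2}{r^2-2\delta^2\kappa_1\kappa_2}.\tag{6}$$

Coverage and conditioning thus enter as a product. The true covariance contributes one conditioning factor and the candidate contributes two. The pairs used for the lower bounds have the same divergence on every $k$-mask. Hence (4) also holds for the minimax constant over all designs of cardinality $k$.

Take $\kappa_1=\kappa_2=\kappa$ to compare with (1). The best universal factor there lies between 4 and 12 (Appendix B.4). The earlier theorem also gives $C^*\le(1-6\tau)^{-1}$ when $\tau=\delta\kappa<1/6$. In that range, (6) is at most $(1-5\tau)^{-1}$ and yields $C^*=\{1+O(\tau^2)\}\Lambda$. Appendices A and B contain the proofs.

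### 4.1 INDEPENDENT AND POSITIVELY DEPENDENT MASKS

Fixing the mask size makes its coordinate indicators negatively correlated. The remainder disappears under the following condition:
$$\mathbb E\big[(\mathbf 1_{j\in A}-r)\phi(A)\big]\ge0\quad\text{for every $j$ and every nonnegative increasing $\phi$.}\tag{7}$$
It holds when the indicators are associated and each has mean at least $r$. Examples include independent coordinates and groups of coordinates that drop out independently.

**Theorem 2** (Exact dimension-free constant)**.** *Under (7), every admissible pair satisfies*
$$D_{\mathrm F}(P,Q)\le\frac{s_1s_2^2}{r^2}\,D_{\mathrm M}(P,Q).$$
*If coordinates are observed independently with probability $r$, no smaller constant is valid in all dimensions.*

## 5 BEYOND COVARIANCES: PERTURBATIONS OF A CORRELATED REFERENCE

Perturb $P$ to $(1+\epsilon h)P$, where $h$ is bounded, centered and smooth, and put $h_A=\mathbb E_P[h\mid X_A]$. The $\epsilon^2$ coefficients of the joint and marginal divergences are $\|\nabla h\|^2_{L_2(P)}$ and $\mathbb E_A\|\nabla h_A\|^2_{L_2(P_A)}$ (Anonymous, 2027, Proposition 9). That paper compares these energies for general interactions at product references. We allow any Gaussian reference.

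**Theorem 3** (Cost of each degree)**.** *Let $P=N(\mu,S)$ with $\operatorname{cond}(S)\le\kappa$, where $\kappa>1$, and put $s=s_\kappa(r)$. Suppose $h,\nabla h\in L_2(P)$, and let $h_n$ be the Hermite component of $h$ of degree $n$.*

*(a) Under (7),*
$$\mathbb E_A\|\nabla h_A\|_{L_2(P_A)}^2\ge\sum_{n\ge1}\frac{r^n}{s^{n+1}}\|\nabla h_n\|^2_{L_2(P)}.\tag{8}$$
*For independent masks of rate $r$, no coefficient can be increased uniformly in $d$ and $S$.*

*(b) For uniform $k$-masks, (8) holds with its $n$th coefficient multiplied by $(1-\theta_n)_+^{2n}$, where $\theta_n^2=(n-1)(1/k+1/m)$ and $\theta_n\ge0$. For each $n$, some $S$ and some $h=h_n$ have marginal-to-joint energy ratio exactly $r^n/s^{n+1}$.*

Each additional degree therefore multiplies the recovery cost by $s/r$. Appendix C proves Theorems 2 and 3.

## 6 CONCLUSION

The fixed-budget constant equals $s_1s_2^2/p_2$ up to a relative error whose worst-case order is $1/(d-k)$. Independent masks have the exact dimension-free constant $s_1s_2^2/r^2$. We have not determined $C^*$ exactly at finite $d$. In particular, a constant-factor gap remains when $d-k$ is bounded and $\delta\kappa$ is not small. Theorem 3 is local, and a version for finite non-Gaussian perturbations is also open.

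## A AFFINE BOUNDS FOR MARGINAL PRECISIONS

Both lemmas hold for each individual mask.

**Lemma 1** (Inverse)**.** *Let $0\prec C\preceq\gamma I$, $0<t\le1$ and $R=(C+\gamma\frac{1-t}tI)^{-1}$. Then*
$$C^{[A]}\succeq R+\gamma t^{-2}R(\Pi_A-tI)R.$$
*In particular, $\mathbb E\,C^{[A]}\succeq R$ if every coordinate is observed with probability at least $t$.*

*Proof.* By scaling, take $\gamma=1$. Put $x=Rv$ and use $z=\Pi_Ax/t$ in (2):
$$v^\top C^{[A]}v\ge x^\top Cx+2\tfrac{1-t}t\langle z,x\rangle-(z-x)^\top C(z-x).$$
The subtracted term is at most $\|z-x\|^2$. Expanding gives the lower bound $x^\top R^{-1}x+t^{-2}(\|\Pi_Ax\|^2-t\|x\|^2)$. □

**Lemma 2** (Squared inverse)**.** *Let $\kappa>1$, $\kappa^{-1}I\preceq T\preceq I$ and $0<t<1$. Put $s=s_\kappa(t)$ and $b=2\kappa/s-1$. There are symmetric matrices $F,G$, independent of $A$, with $G\succeq F^2$, $G\succeq s^{-2}T^{-2}$ and*
$$(T^{[A]})^2\succeq tG+bF(\Pi_A-tI)F.\tag{9}$$
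*In particular, $\mathbb E(T^{[A]})^2\succeq ts^{-2}T^{-2}$ if every coordinate is observed with probability at least $t$.*

*Proof.* Put $c=\kappa/s>1$, so that $b=2c-1>1$. For a function $f$ on the spectrum of $T$, chosen below, set
$$F=f(T)T^{-1},\qquad G=\max\{f(T)^2,s^{-2}\}\,T^{-2},$$
with the maximum taken eigenvalue by eigenvalue. Both lower bounds on $G$ are immediate.

**Removing the mask.** Given $v$, let $x=T^{-1}v$, $y=T^{[A]}v$ and $z=v-Ty$. The vector $y$ is supported on $A$, and $z$ vanishes on $A$. Thus $\langle y,z\rangle=0$ and $\|\Pi_AFv\|\le\|Fv-z\|$. The difference between the two sides of (9), evaluated at $v$, is therefore at least
$$\|y\|^2-(b-1)\langle y,z\rangle-b\|Fv-z\|^2+bt\|Fv\|^2-t\,v^\top Gv.$$

Substitute $y=x-T^{-1}z$ and diagonalize $T$. For an eigenvalue $\lambda$, write $f=f(\lambda)$ and
$$w=\lambda^{-1}+c-1\in[c,w_1],\qquad w_1=\kappa+c-1.$$
Its scalar coordinates $x,z$ contribute
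$$\Theta(f)x^2-2(w-bf)xz+(w^2-c^2)z^2,\tag{10}$$
where $\Theta(f)=1-b(1-t)f^2-t\max\{f^2,s^{-2}\}$. It suffices to find, for each $w\in[c,w_1]$, a value of $f$ that makes this quadratic form nonnegative.

**The endpoint.** We have $w_1^2-c^2=(\kappa-1)(\kappa+b)$. The relations $(1-t)(\kappa-1)=s-1$ and $sb=2\kappa-s$ give
$$w_1-\frac bs=\frac{1-t}s(w_1^2-c^2),\qquad \Theta(1/s)=\Big(\frac{1-t}s\Big)^2(w_1^2-c^2)>0.$$
Hence the determinant of (10) at $f=1/s$,
$$\Delta(w)=\Theta(1/s)(w^2-c^2)-(w-b/s)^2,$$
vanishes at $w_1$. It is concave because $\Theta(1/s)<1$. So if $\Delta(w_0)\ge0$, the choice $f=1/s$ works whenever $w_0\le w\le w_1$. We now give such a $w_0$ and treat $c\le w<w_0$.

**The case $b/s\ge c$.** Take $w_0=b/s$, for which $\Delta(w_0)\ge0$. For $w<w_0$, choose $f=w/b<1/s$. The cross term in (10) vanishes, and $\Theta(f)\ge\Theta(1/s)>0$.

**The case $b/s<c$.** With $B=t+b(1-t)$, expansion gives
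$$c^2\Delta(w)=s^{-2}(b^2-c^2B)(w^2-c^2)-(bw/s-c^2)^2.$$
Since $\Delta(w_1)=0$, we obtain $B\le b^2/c^2$. It follows that $\Delta(w_0)\ge0$ at $w_0=c^2s/b$. For $w<w_0$, choose $f=c^2/(bw)>1/s$. Then
$$w-bf=\frac{w^2-c^2}w,\qquad \Theta(f)=1-Bf^2\ge\frac{w^2-c^2}{w^2}.$$
Thus (10) is at least $(w^2-c^2)(z-x/w)^2$. □

We apply these lemmas inside tensor products. Suppose $L_A\succeq0$ and $N_A\succeq N+bF(\Pi_A-tI)F$, where $F$ is symmetric with columns $F_j$. Then
$$\mathbb E[L_A\otimes N_A]\succeq\mathbb EL_A\otimes N+b\sum_j\mathbb E[(\mathbf 1_{j\in A}-t)L_A]\otimes F_jF_j^\top.\tag{11}$$

## B FIXED-BUDGET RECOVERY: PROOFS AND SHARPNESS

### B.1 REDUCTION TO ONE INDICATOR

By Lemma 2, the mean term in (3) has comparison constant at most $s_2^2/r$. This is below both claimed upper bounds. It remains to bound
$$\mathcal K=\mathbb E\big[S^{[A]}\otimes(T^{[A]})^2\big]$$
below by a multiple of $S^{-1}\otimes T^{-2}$. Such a bound is unaffected by scaling $S$ and $T$ separately. We therefore assume $\kappa_1^{-1}I\preceq S\preceq I$ and $\kappa_2^{-1}I\preceq T\preceq I$.

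Take $b,F,G$ from Lemma 2 with $t=r$ and $\kappa=\kappa_2$. Suppose $0\preceq L_A\preceq S^{[A]}$ and
$$\mathbb E\big[\{r+b(\mathbf 1_{j\in A}-r)\}L_A\big]\succeq\Omega\succeq0\quad\text{for every }j.\tag{12}$$
Since $|A|=rd$, averaging over $j$ gives $r\mathbb EL_A\succeq\Omega$. Write $G=(G-F^2)+\sum_jF_jF_j^\top$ in (11). This yields
$$\mathcal K\succeq r\mathbb EL_A\otimes(G-F^2)+\Omega\otimes F^2\succeq\Omega\otimes G\succeq s_2^{-2}\,\Omega\otimes T^{-2}.\tag{13}$$

**Proof of (6).** Take $L_A=S^{[A]}$. We have $L_A\preceq S^{-1}$, and Lemma 1 gives $\mathbb EL_A\succeq(r/s_1)S^{-1}$. The weight in (12) equals $r+b\delta-b\mathbf 1_{j\notin A}$. We may therefore take
$$\Omega=\Big\{\frac{(r+b\delta)r}{s_1}-b\delta\Big\}S^{-1}=\frac{r^2-b\delta^2\kappa_1}{s_1}S^{-1}.$$
Since $b\le2\kappa_2$, (13) proves (6).

### B.2 THE UPPER BOUND IN (4)

Put $\rho=(k-1)/(d-1)$, so that $p_2=r\rho$.

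**Budgets $k\le6$.** Conditionally on $j\in A$, each coordinate is observed with probability at least $\rho$. Using $S^{[A]}\succeq\Pi_A$ and then Lemma 2 gives
$$\mathcal K\succeq\sum_j\Pi_{\{j\}}\otimes r\,\mathbb E[(T^{[A]})^2\mid j\in A]\succeq\frac{p_2}{\kappa_1s_{\kappa_2}(\rho)^2}\,S^{-1}\otimes T^{-2}.$$
Here $\kappa_1\le s_1d/m$ and $s_{\kappa_2}(\rho)\le s_2d/(d-1)$. As $d^3\le(d+4)(d-1)^2$ for $d\ge3$,
$$\frac{C^*}\Lambda\le\frac{d^3}{m(d-1)^2}\le1+\frac{k+4}m.\tag{14}$$
This proves the bound for $k\le6$. Assume from now on that $k\ge7$.

**A ridge of order $1/d$.** Set
$$\varepsilon=\frac1{k-1},\qquad a=4r\varepsilon,\qquad C=aI+(1-a)S,\qquad L_A=C^{[A]}.$$
Then $a+\varepsilon<1$ and $aI\preceq C\preceq I$. Also $C\succeq S$, so $L_A\preceq S^{[A]}$. The left side of (12) equals $rM_j$, where
$$M_j=(1+\omega)\,\mathbb E[L_A\mid j\in A]-\omega\,\mathbb E[L_A\mid j\notin A]$$
and $\omega=\delta(b-1)=2r(1-1/s_2)\in[0,2r]$.

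**Coupling the two conditional laws.** Let $D$ be a uniform $(k+1)$-set containing $j$, and let $i$ be uniform in $D\setminus\{j\}$. Then $D\setminus\{i\}$ has the law of $A$ given $j\in A$. Likewise, $D\setminus\{j\}$ has the law of $A$ given $j\notin A$.

Lemma 1, applied within $D$ with $t=(k-1)/k$, gives $\mathbb E_iC^{[D\setminus\{i\}]}\succeq(C+\varepsilon I)^{[D]}$. Monotonicity gives $C^{[D\setminus\{j\}]}\preceq C^{[D]}$. Therefore
$$M_j\succeq\mathbb E_D\big[(1+\omega)(C+\varepsilon I)^{[D]}-\omega\,C^{[D]}\big].\tag{15}$$

**A scalar bound.** The bracket in (15) is a function of $C_D$, whose spectrum lies in $[a,1]$. On that interval,
$$\frac{1+\omega}{x+\varepsilon}-\frac\omega x\ge\frac1{\ell(x)},\qquad \ell(x)=\frac{x(x+\varepsilon)}{x-a/2}.$$
The function $\ell$ is convex, being an affine function plus a positive multiple of $1/(x-a/2)$. With $\eta=(1-a/2)^{-1}$, its endpoint values are
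$$\ell_0=\ell(a)=(2+8r)\varepsilon,\qquad \ell_1=\ell(1)=k\varepsilon\eta.$$
They satisfy $\ell_1-\ell_0=\eta(1-a)(1-a-\varepsilon)\ge0$.

Let $W=\ell_0I+(\ell_1-\ell_0)S$, so $0\prec W\preceq\ell_1I$. Convexity gives $\ell(C_D)\preceq W_D$, and hence $M_j\succeq\mathbb E_DW^{[D]}$. Each coordinate belongs to $D$ with probability at least $k/(d-1)$. A second use of Lemma 1 gives
$$M_j\succeq\Big(W+\frac{m-1}k\ell_1I\Big)^{-1}.$$

**Collecting constants.** From $I\preceq\kappa_1S$,
$$W+\frac{m-1}k\ell_1I\preceq\varepsilon\Big[(d-1)\eta+(\kappa_1-1)\{2+8r+(m-1)\eta\}\Big]S.$$
We compare the bracket term by term with that in
$$s_1/\rho=\varepsilon\big[(d-1)+(\kappa_1-1)\,m(1-1/d)\big].$$
Since $a/2\le7/(3d)$ and $d\ge8$, we have $\eta\le1+4/d\le1+10/m$. Moreover,
$$2+8r+(m-1)\eta\le m+9-\frac{4m+4}d\le(m+10)\Big(1-\frac1d\Big).$$
Thus (12) holds with $\Omega=p_2\{(1+10/m)s_1\}^{-1}S^{-1}$, and (13) completes the proof. □

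### B.3 LOWER BOUNDS

Let $u=d^{-1/2}\mathbf 1$, $U=uu^\top$, $V=\kappa_1\kappa_2^2$ and $Z=s_1s_2^2$. Take zero means and
$$S=U+\kappa_1(I-U),\qquad T=\theta\{U+\kappa_2(I-U)\}.$$
Then $S-T=\alpha U+\beta(I-U)$, with $\alpha=1-\theta$ and $\beta=\kappa_1-\theta\kappa_2$.

Every $k\times k$ principal submatrix of $xU+y(I-U)$ has eigenvalue $rx+\delta y$ on the constant vector and $y$ on its orthogonal complement. By (3),
$$\frac{D_{\mathrm F}}{D_{\mathrm M}}=\frac{\alpha^2+(d-1)\beta^2/V}{(r\alpha+\delta\beta)^2/Z+(k-1)\beta^2/V}.\tag{16}$$
If $\kappa_1\ne\kappa_2$, the quotient $\beta/\alpha$ takes every negative value as $\theta$ moves between $1$ and $\kappa_1/\kappa_2$. Thus (16) is a lower bound on $C^*$ whenever $\alpha\beta<0$. The same holds for $\kappa_1=\kappa_2$, by decreasing $\kappa_2$ slightly and passing to the limit.

For $(\alpha,\beta)\propto(d-1,-1)$, the ratio equals
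$$\Lambda\cdot\frac{1-(1-1/V)/d}{1-(1-Z/V)/k}.$$
This is at least $\Lambda$ precisely when $Z\le r+\delta V$. That inequality holds because $Z$ is convex in $\delta\in[0,1]$, with endpoint values $1$ and $V$. This proves the lower bound in (4).

For $(\alpha,\beta)\propto(\delta(m+1),-1)$, normalize $\beta=-1$. The identity $r(m+1)=1+\delta(k-1)$ gives $r\alpha+\delta\beta=\delta^2(k-1)$. As $\kappa_1,\kappa_2\to\infty$, we have $Z/V\to\delta^3$, so
$$\frac1V\frac{D_{\mathrm F}}{D_{\mathrm M}}\to\frac{\delta^2(m+1)}{r(k-1)},\qquad \frac\Lambda V\to\frac{\delta^3(d-1)}{r(k-1)}.$$
Dividing proves (5). □

### B.4 COMPARISON WITH THE EARLIER BOUNDS

Let $\kappa_1=\kappa_2=\kappa$. Then $\Lambda/\Psi\le r^2/p_2=1+m/\{d(k-1)\}$, with equality for large $\kappa$.

For $k\le6$, (14) gives $C^*/\Psi\le(k+1)^2/(k-1)<10$. For $k\ge7$, (4) gives
$$\frac{C^*}\Psi\le1+\frac{10}m+\frac{m+10}{6(m+7)}<12.$$
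At $(d,k)=(3,2)$, (5) gives $\liminf_{\kappa\to\infty}C^*/\Psi\ge4$.

Finally, let $\tau=\delta\kappa<1/6$. Since $r\ge1-\tau$ and $s_i\le1+\tau$, the reciprocal of the right side of (6) is at least $(1-2\tau-\tau^2)(1-3\tau)\ge1-5\tau$.

## C POSITIVE DEPENDENCE AND HIGHER DEGREES

We keep the normalization of Appendix B.1 for the operator bounds.

**Lemma 3** (Tensor powers)**.** *Let $n\ge1$, $0<t<1$ and $S\preceq C\preceq I$. Suppose that*
$$\mathbb E\big[(\mathbf 1_{j\in A}-t)(C^{[A]})^{\otimes l}\big]\succeq0\qquad(j\in[d],\ 0\le l<n).\tag{17}$$
*With $R=(C+\frac{1-t}tI)^{-1}$,*
$$\mathbb E\big[(S^{[A]})^{\otimes(n-1)}\otimes(T^{[A]})^2\big]\succeq\frac t{s_{\kappa_2}(t)^2}\,R^{\otimes(n-1)}\otimes T^{-2}.$$

*Proof.* For $L_A=(C^{[A]})^{\otimes l}$, condition (17) makes the sum in (11) positive semidefinite. Induction with Lemma 1 gives $\mathbb E(C^{[A]})^{\otimes(n-1)}\succeq R^{\otimes(n-1)}$. Apply (11) once more with Lemma 2, and use $S^{[A]}\succeq C^{[A]}$. □

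### C.1 PROOF OF THEOREM 2

Tensor powers of $S^{[A]}$ are positive semidefinite and increasing in $A$. Applying (7) to their quadratic forms gives (17) with $C=S$ and $t=r$. Since $R\succeq(r/s_1)S^{-1}$,
$$\mathbb E\big[(S^{[A]})^{\otimes(n-1)}\otimes(T^{[A]})^2\big]\succeq\frac{r^n}{s_1^{n-1}s_2^2}(S^{-1})^{\otimes(n-1)}\otimes T^{-2}.\tag{18}$$
The cases $n=1,2$ control the two terms of (3), which proves the inequality.

For sharpness, take zero means, $S=I-(1-1/\kappa_1)U$ and $T=I-(1-1/\kappa_2)U$. Equal condition numbers are again handled by a limit. With $\hat r=|A|/d$,
$$\frac{D_{\mathrm M}}{D_{\mathrm F}}=\mathbb E\frac{\hat r^2}{s_{\kappa_1}(\hat r)\,s_{\kappa_2}(\hat r)^2}.$$
For independent masks, $\hat r\to r$ in probability as $d\to\infty$. The integrand is bounded and continuous, so the ratio tends to $r^2/(s_1s_2^2)$. □

### C.2 PROOF OF THEOREM 3

**Hermite coordinates.** Let $p$ be the density of $P$, and let $g_v=p(\cdot-v)/p$. The Hermite generating expansion
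$$g_v=\sum_{n\ge0}h[v^{\otimes n}]/n!$$
defines a linear bijection $H\mapsto h[H]$ from symmetric $n$-tensors onto the Hermite space of degree $n$.

The function $\mathbb E_P[g_v\mid X_A]$ is the same generating function for $P_A$ and $v_A$. Conditioning therefore preserves degree and restricts $H$ to indices in $A$. Also,
$$\mathbb E_P\langle\nabla g_v,\nabla g_w\rangle=(v^\top S^{-2}w)\exp(v^\top S^{-1}w),$$
and the corresponding identity holds for each marginal. Matching degrees shows that different Hermite components have orthogonal gradients, and that
$$\|\nabla (h[H])_A\|_{L_2(P_A)}^2=n\cdot n!\,\big\langle H,\{(S^{[A]})^{\otimes(n-1)}\otimes(S^{[A]})^2\}H\big\rangle.\tag{19}$$
Summing (18) over $n$ with $T=S$ proves (8).

**Fixed budgets.** Degree one follows from Lemma 2. Let $n\ge2$, and assume $\theta=\theta_n<1$, since otherwise there is nothing to prove. Put $a=\theta\delta$ and $C=aI+(1-a)S$, so that $(n-1)/(ka)=\theta$.

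Use the coupling of Appendix B.2 and write $K=C^{[D]}$, with columns $K_i$. The Schur complement formula gives
$$K-C^{[D\setminus\{i\}]}=K_iK_i^\top/K_{ii}.$$
Since $K_{ii}\ge1$ for $i\in D$, these differences sum to at most $K^2\preceq K/a$. Telescoping the tensor power gives, for $l<n$,
$$\mathbb E_i(C^{[D\setminus\{i\}]})^{\otimes l}\succeq\Big(1-\frac l{ka}\Big)K^{\otimes l}\succeq(1-\theta)(C^{[D\setminus\{j\}]})^{\otimes l}.$$

Hence (17) holds for the value $t\le r$ defined by $(1-t)/t=\delta/\{r(1-\theta)\}$. For this value, $s_\kappa(t)/t\le s/\{r(1-\theta)\}$ and $a+(1-t)/t\le\delta/\{r(1-\theta)^2\}$. It follows that
$$\frac t{s_\kappa(t)^2}\ge(1-\theta)^2\frac r{s^2},\qquad R\succeq(1-\theta)^2\frac rsS^{-1}.$$
Lemma 3 and (19) now give the inequality in (b).

**Sharpness.** Take $S=U+\kappa(I-U)$ and $H=u^{\otimes n}$. By (19), the marginal-to-joint energy ratio is $\mathbb E[\hat r^{\,n}/s_\kappa(\hat r)^{n+1}]$. It equals $r^n/s^{n+1}$ for $k$-masks, and tends to that value for independent masks as $d\to\infty$. □
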